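# Which Features Does Non-Contrastive Learning Keep without a Symmetric Predictor?

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear BYOL and SimSiam are usually understood as spectral methods: an encoder with $k$ outputs should keep the $k$ features most invariant to augmentation. However, each choice of $k$ features is represented by a whole $GL(k)$ family of fixed points, and we ask whether stability is constant along this family. It is not. Without weight decay, for all data with distinct positive view correlations and every EMA rate, a feature set attracts an open set of initializations whenever it satisfies Gale's evenness condition from the theory of cyclic polytopes. For commuting covariances the condition is also necessary. There are exponentially many such sets, and for even $k$ they include the $k$ worst features. Their basins can be large. For SimSiam with whitened views and a fast predictor, enlarging one output unit at initialization freezes that unit's invariance for all time. When $k=2$, training then converges to the two features whose correlations bracket its initial value. Exponentially many spurious attractors can survive weight decay. Small weight decay combined with a sufficiently slow EMA removes them.

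## 1 Introduction

Non-contrastive self-supervised methods such as BYOL (Grill et al., 2020) and SimSiam (Chen & He, 2021) train an encoder, through a small predictor, to match its own detached output on a second view. Most theory asks why this does not collapse. When the encoder has fewer outputs than inputs, there is a second question: which features does it keep?

The accepted answer is the most invariant ones, in analogy with linear autoencoders (Baldi & Hornik, 1989). This is supported by analyses of symmetric or diagonal predictors (Tian et al., 2021; Wang et al., 2021; Littwin et al., 2024). For whitened inputs, an optimal predictor and orthonormal initialization, Tang et al. (2023) show that training increases an objective maximized by the top eigenspace. Voelcker et al. (2024) state that the other invariant subspaces of the optimal-predictor flow are unstable. Arbel et al. (2026) prove that the stable equilibria of a regularized flow in $L^2$, the analogue of whitened views, span leading canonical directions. They leave stability under an exponential moving average (EMA) open. Ponce et al. (2025) allow general covariances, but their encoder is wider than its input and has no selection to make.

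Our starting point is a remark in the appendix of Tian et al. (2021). Their fixed-point equation is invariant under $W\to SW$, $P\to SPS^{-1}$, where $W$ is the encoder, $P$ the predictor and $S$ any invertible matrix. The *dynamics* is invariant only for orthogonal $S$. Two fixed points that encode the same features could therefore differ in stability. In this paper we work out the consequences.

**Parity.** A feature set has attracting fixed points whenever each dropped feature is better than an *even* number of kept ones. For commuting covariances, no other set does (Theorem 1).

**Predictor symmetry.** Every spurious attractor has an asymmetric predictor (Theorem 2). The symmetry assumption thus changes the answer.

**Initialization.** Rescaling one row of an orthonormal initialization sends SimSiam to a spurious attractor with high probability. This is a global statement about trajectories (Theorem 3).

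**Weight decay and EMA.** Weight decay removes the spurious attractors for commuting covariances, but not in general (Theorem 4). Together with a slow EMA it does so for all data (Theorem 5).

The parity rule has a classical relative in gyroscopic stabilization, where skew forces can stabilize an even number of unstable modes but never an odd number (Thomson & Tait, 1879).

## 2 Two-layer linear model with a bottleneck

We use the gradient flow derived by Tian et al. (2021). The online and target encoders are $W,W_a\in\mathbb R^{k\times n}$ with $k<n$, and the predictor is $P\in\mathbb R^{k\times k}$. Let $X$ be the second moment of the augmentation-averaged data, $X'$ the mean augmentation covariance, and $\Sigma=X+X'$. With $R=W_aX-PW\Sigma$,

$$\dot P=\alpha_pRW^\top-\eta P,\qquad \dot W=P^\top R-\eta W,\qquad \dot W_a=\beta(W-W_a).\tag{1}$$

Here $\alpha_p>0$ is the relative learning rate of the predictor, $\eta\ge0$ the weight decay and $\beta>0$ the EMA rate. SimSiam sets $W_a=W$, and we denote it by $\beta=\infty$. A scalar added to a matrix stands for a multiple of the identity.

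**Assumption 1 (Distinct correlations).** $X\succ0$, and $T:=X\Sigma^{-1}$ has simple eigenvalues $1\ge\lambda_1>\dots>\lambda_n>0$.

Choose $V=[v_1,\dots,v_n]$ with $\Sigma=VV^\top$ and $X=V\Lambda V^\top$, where $\Lambda=\mathrm{diag}(\lambda_i)$. *Feature $i$* is the $i$-th row of $U=V^{-1}$. Its correlation across the two views is $\lambda_i$, so smaller indices are better. The *top set* is $[k]=\{1,\dots,k\}$.

We call the data *commuting* if $XX'=X'X$. In that case $H:=V^\top V$ is diagonal, with entries $h_j$. This covers isotropic data with arbitrary augmentation covariance, and also whitened views. All proofs are in the Supplementary Material (SM).

**Lemma 1.** For $\eta=0$, the fixed points with $\operatorname{rank}W=k$ form one manifold for each set $\mathcal I$ of $k$ kept features:

$$\mathcal M_{\mathcal I}=\{W=W_a=SU_{\mathcal I},\ \ P=S\Lambda_{\mathcal I}S^{-1}\ :\ S\in GL(k)\}.$$

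These are the solutions found by Tian et al. (2021); see also Shi et al. (2020).

We call a point of $\mathcal M_{\mathcal I}$ *stable* if all eigenvalues of the Jacobian, apart from the $k^2$ zeros along the manifold, have negative real part. Every nearby trajectory then converges to a point of $\mathcal M_{\mathcal I}$. A fixed point is *unstable* if some eigenvalue has positive real part. Only a null set of initial states converges to unstable points.

Call $\mathcal I$ **even** if, for every $j\notin\mathcal I$, the number of $i\in\mathcal I$ with $i>j$ is even.

**Theorem 1 (Parity decides which features can be learned).** Let $\eta=0$, and fix any $\alpha_p>0$ and $\beta\in(0,\infty]$.

(a) For all data, if $\mathcal I$ is even then $\mathcal M_{\mathcal I}$ contains stable points.

(b) For commuting data, if $\mathcal I$ is not even then every point of $\mathcal M_{\mathcal I}$ is unstable.

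Hence, for commuting data, the initial states converging to a point of $\mathcal M_{\mathcal I}$ have positive measure if and only if $\mathcal I$ is even.

An even set is a disjoint union of adjacent pairs $\{i,i+1\}$, together with $\{1\}$ when $k$ is odd. The number of even sets is therefore

$$\binom{n-\lceil k/2\rceil}{\lfloor k/2\rfloor}.$$

They index the facets on one side of the cyclic polytope with vertices $(\lambda_j,\dots,\lambda_j^k)$ (Gale, 1963). An encoder of even width can settle on the $k$ worst features. On commuting data, an encoder of odd width keeps the best feature at every stable point, but its other $k-1$ features can be the worst ones.

To see the mechanism, take SimSiam on commuting data. To first order, the weight $w=Wv_j$ on a dropped feature obeys

$$\dot w=-h_jP^\top(P-\lambda_j)\,w.$$

The determinant of $P^\top(P-\lambda_j)$ is constant on $\mathcal M_{\mathcal I}$, while its trace $\|P\|_F^2-\lambda_j\operatorname{tr}P$ can be made arbitrarily large. Moving along the manifold can remove unstable directions, but only in pairs.

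**Theorem 2 (Spurious attractors need an asymmetric predictor).** Let $\eta=0$.

(a) For all data, a point of $\mathcal M_{\mathcal I}$ with $\mathcal I\ne[k]$ and $P=P^\top$ is unstable.

(b) Let the data commute, let $k=2$, and let $a,b$ be the kept correlations. At a stable point, every dropped $j$ satisfies

$$(P_{12}-P_{21})^2>a(\lambda_j-a)+b(\lambda_j-b)+\frac{h_j}{\beta}\,ab\,\big[a(\lambda_j-b)+b(\lambda_j-a)\big].\tag{2}$$

For SimSiam, evenness and (2) imply stability for all large $\alpha_p$.

**Example.** Let $X=I_3$ and $X'=\mathrm{diag}(0,1,3)$, so that $\lambda=(1,\frac12,\frac14)$. Consider the fixed point

$$W=\begin{pmatrix}0&1&4\\0&0&-1\end{pmatrix},\qquad P=\begin{pmatrix}1/2&1\\0&1/4\end{pmatrix}.$$

For SimSiam, (2) reads $1>7/16$. With a fast predictor this point is stable, although it discards the only perfectly invariant feature.

## 3 How initialization, weight decay and EMA affect the selection

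### 3.1 Global dynamics with one oversized unit

Theorem 1 leaves open whether spurious basins are large. We test this in the setting most favorable to the spectral picture, with whitened views and a fast predictor.

Let $W(0)$ have singular values $\sigma_1\ge\dots\ge\sigma_k>0$, right singular vectors $q_1,\dots,q_k$ and top left singular vector $y$. The *dominant unit* is $w(t)=y^\top W(t)$. For $\Sigma=I$, its correlation across views is $wXw^\top/|w|^2$, with initial value $m_0=q_1^\top Xq_1$. Put $\mathbf b_0=(q_l^\top Xq_1)_{l=2}^k$.

**Theorem 3 (One oversized unit misdirects two features).** Consider SimSiam with $\Sigma=I$, $\eta=0$ and $k\ge2$. For every $\delta>0$ there are $\theta,c>0$, depending only on $\delta,k,X$, with the following property. Suppose

$$\lambda_{i+1}+\delta\le m_0\le\lambda_i-\delta,\qquad|\mathbf b_0|\ge\delta,\qquad\sigma_2^2\le\theta\sigma_1^2,\qquad\sigma_k^2\ge(1-\theta)\sigma_2^2.$$

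Then for every $P(0)$ and all large $\alpha_p$, locally uniformly in the initial state:

(a) The correlation of the dominant unit stays within $c\,\sigma_2^2/\sigma_1^2$ of $m_0$ for all $t\ge0$. The trajectory converges to a point of some $\mathcal M_{\mathcal I}$ with $\min\mathcal I\le i<\max\mathcal I$.

(b) Outside a null set of initial states, which may depend on $\alpha_p$,

$$\mathcal I=\{1,\dots,k-2\}\cup\{j,j+1\}\qquad\text{for some }j\ge\max(i,k-1).$$

If $k=2$, then $\mathcal I=\{i,i+1\}$.

Informally, a small unit turns quickly so that the predictor can explain the dominant unit's target. The dominant unit then receives almost no gradient toward better features.

**Random initialization.** Draw $k$ orthonormal rows uniformly and multiply the first by $L$. The case $L=1$ satisfies the assumption of Tang et al. (2023). The variable $m_0$ has mean $\bar\lambda=\frac1n\sum_j\lambda_j$ and variance at most $1/(2n)$. Almost surely the hypotheses hold for some $\delta$ and all large $L$. So if $\lambda_k>\bar\lambda$, part (a), Fatou's lemma and Chebyshev's inequality give

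$$\limsup_{L\to\infty}\ \limsup_{\alpha_p\to\infty}\ \Pr\big[\mathcal I=[k]\big]\ \le\ \Pr[m_0>\lambda_k]\ \le\ \frac1{2n(\lambda_k-\bar\lambda)^2}.$$

The proof of (a) also covers an exactly optimal predictor. Thus the instability statement of Voelcker et al. (2024) needs a normalization of the encoder, such as orthonormality.

### 3.2 Weight decay

Tian et al. (2021, Theorem 1) show that $WW^\top-\alpha_p^{-1}P^\top P$ decays like $e^{-2\eta t}$. Call a state *balanced* if this matrix is zero. Balance removes the freedom in $S$, up to orthogonal transformations.

**Lemma 2.** The balanced points of $\mathcal M_{\mathcal I}$ form a single $O(k)$ orbit $\mathcal O_{\mathcal I}$. For small $\eta>0$ it continues to an orbit of fixed points of (1). That orbit attracts a neighborhood if $\mathcal O_{\mathcal I}$ is stable, and is unstable if $\mathcal O_{\mathcal I}$ is. For each $\delta>0$ and small enough $\eta$, these orbits contain every fixed point with $\sigma_k(W)\ge\delta$.

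It therefore suffices to study $\mathcal O_{\mathcal I}$. An *inversion* of $\mathcal I$ is a pair $j<i$ with $i$ kept and $j$ dropped.

**Theorem 4 (Spurious attractors can survive weight decay).** Fix $\beta\in(0,\infty]$.

(a) For all data, $\mathcal O_{\mathcal I}$ is unstable if $\mathcal I$ has an odd number of inversions. For commuting data, $\mathcal O_{[k]}$ is stable and all other orbits are unstable.

(b) Prescribe any correlations $1\ge\lambda_1>\dots>\lambda_n>0$, and any partition of $[n]$ into singletons and adjacent pairs. There are data with these correlations such that $\mathcal O_{\mathcal I}$ is stable for *every* $k$-set $\mathcal I$ that is a union of blocks and uses no singleton other than $\{1\}$. Stability persists under small perturbations of the data.

So every even set is an attractor under weight decay for suitable data. For even $n$ and $k$, a single distribution can have $\binom{n/2}{k/2}$ attractors, one of which keeps the $k$ worst features. The data we construct are ill-conditioned, and their scale depends on $\beta$.

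### 3.3 Role of EMA

EMA does not move any fixed point, and by Theorem 1 no EMA rate removes all spurious attractors by itself. But (2) shows that a slower EMA requires a larger asymmetry, of order at least $\beta^{-1/2}$. Weight decay fixes the asymmetry, so the two work together.

**Theorem 5 (Weight decay and a slow EMA select the top features).** For all data there is $\beta_0>0$ such that, for $\beta<\beta_0$, the orbit $\mathcal O_{[k]}$ is stable and every other $\mathcal O_{\mathcal I}$ is unstable.

A fast predictor can replace EMA in preventing collapse (Tian et al., 2021), but it cannot replace EMA here. Changing $\alpha_p$ is equivalent to rescaling $W$ and $W_a$, so it leaves the list of attracting feature sets unchanged.

### 3.4 Summarizing the effects

| Setting | Feature sets with stable fixed points |
|---|---|
| No decay, commuting data | exactly the even sets |
| No decay, any data | all even sets, possibly more |
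| No decay, points with $P=P^\top$ | at most the top set |
| Small decay, commuting data | only the top set |
| Small decay, any data | only sets with an even number of inversions; can be exponentially many |
| Small decay and slow EMA, any data | only the top set |

## 4 Discussion

**Summary.** What a linear non-contrastive learner keeps depends on the basis in which it represents its features. The top eigenspace is one of exponentially many possible outcomes, and a simple imbalance at initialization selects a different one. This gives predictor symmetry, weight decay and EMA a role in feature selection, beyond their role in avoiding collapse.

**Limitations.** Our results concern linear networks under the population squared loss, and we report no experiments. We do not classify fixed points of rank below $k$. Theorem 3 is proved for SimSiam with whitened views, and Theorems 4 and 5 are local. Theorem 1(b) fails without commutativity (SM, Section E), and the exact classification in that case remains open.

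---

# Supplementary Material

## A Tools

We use two standard facts about smooth flows.

**(F1)** Suppose a fixed point lies on a $d$-dimensional manifold of fixed points, and all but $d$ eigenvalues of its Jacobian have negative real part. Then every nearby trajectory converges to a point of that manifold (Prüss et al., 2009).

**(F2)** The initial states that converge to an unstable fixed point form a null set, even if fixed points are not isolated. This is the center-stable manifold theorem combined with a countable cover (Shub, 1987; Lee et al., 2019).

A matrix is *positive stable* if all its eigenvalues have positive real part. The next lemma is standard in singular perturbation theory (Kokotović et al., 1986).

**Lemma 3 (Two time scales).** Let $\mathsf A$ be a $2\times2$ block matrix.

(a) If $\mathsf G$ is positive stable and $c$ is large, then $\mathsf A+c\,\mathrm{diag}(\mathsf G,0)$ is positive stable if $\mathsf A_{22}$ is. It has an eigenvalue with negative real part if $\mathsf A_{22}$ does.

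(b) Suppose the blocks have equal size and $\mathsf A_{11}$ is positive stable. Let $v=(v_1,1)^\top$. For small $\epsilon>0$, the same two conclusions hold for $\big((e_1e_1^\top+\epsilon vv^\top)\otimes I\big)\mathsf A$, with $\mathsf A_{22}$ replaced by the Schur complement $\mathsf S=\mathsf A_{22}-\mathsf A_{21}\mathsf A_{11}^{-1}\mathsf A_{12}$.

*Proof.* (a) Let $\mathsf G$ have size $d$. Dividing the matrix by $c$ shows that $d$ eigenvalues are asymptotic to those of $c\mathsf G$. The characteristic polynomial divided by $c^d$ tends to a nonzero multiple of that of $\mathsf A_{22}$, which locates the others.

(b) Divide by $\epsilon$ and conjugate by $\begin{pmatrix}I&-\mathsf A_{11}^{-1}\mathsf A_{12}\\0&I\end{pmatrix}$. The result is $\epsilon^{-1}\mathrm{diag}(\mathsf A_{11},0)$ plus a fixed matrix with lower right block $\mathsf S$. Apply (a). ∎

**The reduced Jacobian.** Multiplying $W$ and $W_a$ by $\sqrt{\alpha_p}$ reduces (1) to $\alpha_p=1$. We assume this value except in Section C. Put

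$$Y=P^\top R-\eta W,\qquad Z=\beta(W-W_a),\qquad C=WW^\top-P^\top P.$$

Wherever $P$ is invertible, (1) reads

$$(\dot W,\dot W_a,\dot P)=\mathcal B_\eta(Y,Z,C):=\big(Y,\ Z,\ P^{-\top}(YW^\top+\eta C)\big).\tag{3}$$

Let $\eta=0$, so that $\mathcal B_0$ ignores $C$. On $\mathcal M_{\mathcal I}$ we have $R=Y=Z=0$, and the Jacobian is $\mathcal B_0\circ\mathrm d(Y,Z)$. Reversing the two factors shows that its eigenvalues are $k^2$ zeros together with those of

$$\mathcal L(Y,Z)=\big(\mathcal NZ-\mathcal KY,\ \beta(Y-Z)\big),$$

where $\mathcal KY=(P^\top PY+YW^\top W)\Sigma$ and $\mathcal NZ=P^\top ZX$. For SimSiam, $Z$ is omitted and $\mathcal L=\mathcal N-\mathcal K$.

Let $\phi(s)=\beta/(s+\beta)$, with $\phi=1$ for SimSiam. For $\operatorname{Re}s\ge0$ we have $|\phi|\le1$, and $s$ is an eigenvalue of $\mathcal L$ exactly when $s+\mathcal K-\phi\mathcal N$ is singular. In the coordinates $Y=EV^\top$ this operator is

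$$\mathcal D(s)E=sE+P^\top PEH+EG-\phi(s)P^\top EH\Lambda.\tag{4}$$

Here $G=(WV)^\top WV$ equals $S^\top S$ on $\mathcal I\times\mathcal I$ and is zero elsewhere. A point is stable exactly when $\mathcal D(s)$ is invertible for all $\operatorname{Re}s\ge0$.

## B Section 2

**Proof of Lemma 1.** At a fixed point, $W_a=W$ and $RW^\top=0$. So $PW\Sigma W^\top=WXW^\top$, and $P$ is invertible. Then $P^\top R=0$ gives $R=0$, that is, $PW=WT$. Hence $PWv_j=\lambda_jWv_j$ for every $j$. The nonzero vectors $Wv_j$ are independent, so there are exactly $k$ of them, and they form $S$. The converse is immediate. ∎

**Proof of Theorem 1(a).** In an even set, every maximal run of consecutive indices that does not contain $1$ has even length. So $\mathcal I$ splits into adjacent pairs and possibly $\{1\}$. Let $P$ be block diagonal, with the block $\lambda_1$ for $\{1\}$ and the block

$$\begin{pmatrix}a&\nu\\0&b\end{pmatrix}\tag{5}$$

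for a pair with correlations $a,b$. Write $P=S_0\Lambda_{\mathcal I}S_0^{-1}$ and take $S=cS_0$. We choose $\nu$ large, and then $c$ large.

The parameter $c$ enters $-\mathcal L$ only by multiplying the kept columns of $E$ by $c^2S_0^\top S_0\succ0$. By Lemma 3(a) we may delete those variables. The kept columns of $ZV^{-\top}$ then contribute only the eigenvalue $-\beta$. Let $\bar H,\bar\Lambda$ be the restrictions of $H,\Lambda$ to the dropped indices. It remains to show that

$$sE+P^\top(PE\bar H-\phi E\bar H\bar\Lambda)=0\tag{6}$$

has no nonzero solution with $\operatorname{Re}s\ge0$. This equation splits over the blocks of $P$. Put $Q_a=(s/a)\bar H^{-1}+a-\phi\bar\Lambda$.

For the block $\{1\}$, the row $y=E\bar H$ satisfies $yQ_{\lambda_1}=0$. Since $\operatorname{Re}(yQ_{\lambda_1}y^*)\ge(\lambda_1-\lambda_2)|y|^2$, we get $y=0$.

For a pair, let $y_1,y_2$ be the rows of $E\bar H$. Multiplying (6) by $P^{-\top}$ gives

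$$y_1Q_a+\nu y_2=0,\qquad y_2Q_b=\frac{s\nu}{ab}\,y_1\bar H^{-1}.$$

A nonzero solution has $y_1\neq0$. Normalize $|y_1|=1$ and eliminate $y_2$:

$$y_1Q_aQ_by_1^*+\frac{s\nu^2}{ab}\,y_1\bar H^{-1}y_1^*=0.\tag{7}$$

At $s=0$ we have $Q_aQ_b=(a-\bar\Lambda)(b-\bar\Lambda)\succ0$, because no dropped correlation lies between $a$ and $b$. So there is $s_0>0$, independent of $\nu$, such that the left side of (7) has positive real part for $|s|\le s_0$.

For $|s|\ge s_0$ we have $Q_aQ_b/s=s\bar H^{-2}/(ab)+O(1)$, uniformly in $s$ and $\nu$. After division by $s$, the left side of (7) has real part at least $\nu^2/(ab\|\bar H\|)-O(1)$. This is positive for large $\nu$, so (7) is impossible. ∎

**Proof of Theorem 1(b).** Since $H$ is diagonal, $\mathcal D(s)$ acts on a dropped column $j$ separately, by the matrix

$$s+h_jP^\top(P-\phi(s)\lambda_j).\tag{8}$$

At $s=0$ its determinant is $h_j^k\prod_{i\in\mathcal I}\lambda_i(\lambda_i-\lambda_j)$, which is negative if $j$ violates evenness. The determinant is positive for large real $s$, so it has a root $s>0$. The last claim of the theorem follows from (F1) and (F2). ∎

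**Proof of Theorem 2.** (a) If $P$ is symmetric, the columns of $S$ are orthogonal and $G$ is diagonal. Choose a kept $i$ and a dropped $j<i$, and let $p\ne0$ satisfy $Pp=\lambda_ip$. For a row vector $e$ and real $s>0$,

$$\mathcal D(s)(pe)=p\,eH\,M(s)\,(s+G),\qquad M(s)=H^{-1}+\lambda_i(\lambda_i-\phi\Lambda)(s+G)^{-1}.$$

The matrix $M(s)$ is symmetric, and positive definite for large $s$. Its $(j,j)$ entry tends to $-\infty$ as $s\downarrow0$, because $G_{jj}=0$ and $\lambda_j>\lambda_i$. So $M(s)$, and hence $\mathcal D(s)$, is singular for some $s>0$.

(b) Write $h=h_j$, $\mu=\lambda_j$ and $f=\|P\|_F^2=a^2+b^2+(P_{12}-P_{21})^2$. The determinant of (8) is

$$s^2+sh\big(f-\phi\mu(a+b)\big)+h^2ab(a-\phi\mu)(b-\phi\mu).$$

For finite $\beta$, multiplying by $(s+\beta)^2$ gives a monic quartic. At a stable point its roots have negative real part, so its coefficients are positive. The coefficient of $s$ is

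$$h\beta^2\big(f-\mu(a+b)\big)+h^2\beta ab\,\big[a(b-\mu)+b(a-\mu)\big],$$

which gives (2).

For $\phi=1$, both roots have negative real part exactly when (2) holds and $(a-\mu)(b-\mu)>0$. Increasing $\alpha_p$ is equivalent to scaling $S$, so the reduction to (6) gives the converse. ∎

## C Section 3.1

**Proof of Theorem 3.** Matrix norms are Frobenius norms. Define

$$F=WW^\top,\quad Q=F^{-1/2}W,\quad A=QXQ^\top,\quad N=QX-AQ,\quad\Delta=P-F^{1/2}AF^{-1/2}.$$

Then $QQ^\top=I$, $NQ^\top=0$, $NXQ^\top=NN^\top$ and $\lambda_n\preceq A\preceq1$. Also $R=F^{1/2}N-\Delta W$. After an orthogonal change of outputs, $F_0:=F(0)=\mathrm{diag}(\sigma_l^2)$.

*Step 1: convergence, and reduction to the optimal predictor.* In this step, constants may depend on the initial state, locally uniformly, but not on $\alpha_p$. Work on the maximal interval where $\|F-F_0\|\le\sigma_k^2/2$ and $\|\Delta\|\le\|\Delta(0)\|+1$. Since $RW^\top=-\Delta F$,

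$$\dot P=-\alpha_p\Delta F,\qquad\dot F=O(\|\Delta\|),\qquad\dot Q=F^{-1}AFN+O(\|\Delta\|),$$

and so $\dot A=O(\|N\|^2+\|\Delta\|)$. Hence, for some constant $K$ and almost every $t$,

$$\frac{\mathrm d}{\mathrm dt}\|\Delta\|\le-(\alpha_p/K-K)\|\Delta\|+K\|N\|^2,$$

$$\frac{\mathrm d}{\mathrm dt}\operatorname{tr}(F^2A)=2\operatorname{tr}(N^\top FAFN)+O(\|\Delta\|)\ge\|N\|^2/K-K\|\Delta\|.$$

Integrating gives

$$\int\|\Delta\|\le O(\alpha_p^{-1})\Big(1+\int\|N\|^2\Big),\qquad\int\|N\|^2\le O(1)\Big(1+\int\|\Delta\|\Big).$$

For large $\alpha_p$, therefore,

$$\int\|N\|^2=O(1),\qquad\int\|\Delta\|=O(\alpha_p^{-1}),\qquad\sup_t\|F-F_0\|=O(\alpha_p^{-1}).\tag{9}$$

As $N$ is bounded, the first differential inequality also gives $\|\Delta\|\le\|\Delta(0)\|+O(\alpha_p^{-1})$. So the interval is $[0,\infty)$.

By (9), $F$, $A$ and $P$ converge. The matrices $N$ and $\Delta$ tend to zero, since their derivatives are bounded. Every limit point of $Q$ solves $QX=A_\infty Q$ and $QQ^\top=I$. These equations have finitely many solutions because $X$ has simple spectrum. The limit set is connected, so $Q$ converges, and the limiting state lies in some $\mathcal M_{\mathcal I}$.

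Let a prime denote the derivative along the vector field

$$Q'=F_0^{-1}AF_0N.$$

We have $\dot Q=Q'+MN+O(\|\Delta\|)$ with $\|M\|=O(\alpha_p^{-1})$. The derivatives of $A$ and $NN^\top$ in the direction $MN$ are $O(\|M\|\|N\|^2)$. So by (9), every polynomial $\psi$ in the entries of $A$ and $NN^\top$ satisfies

$$\int_0^\infty|\dot\psi-\psi'|\,\mathrm dt=O(\alpha_p^{-1}).\tag{10}$$

*Step 2: a second Lyapunov function.* From now on, constants depend only on $\delta,k,X$, and $o(1)$ refers to $\alpha_p\to\infty$. Write $F_0=\sigma_2^2\,\mathrm{diag}(1/\epsilon,F_2)$, where $\epsilon=\sigma_2^2/\sigma_1^2\le\theta$ and $F_2=I+O(\theta)$. Split off the first row:

$$Q=\begin{pmatrix}q\\Q_2\end{pmatrix},\qquad N=\begin{pmatrix}r\\N_2\end{pmatrix},\qquad A=\begin{pmatrix}m&\mathbf b^\top\\\mathbf b&B\end{pmatrix}.$$

Put

$$\xi=r/\epsilon,\qquad g=\mathbf b^\top N_2,\qquad\Gamma=\mathbf b\xi+BN_2,\qquad\omega^2=|\xi|^2+\|N_2\|^2.$$

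Then

$$q'=mr+\epsilon\mathbf b^\top F_2N_2=\epsilon\big(m\xi+g+O(\theta\omega)\big),$$

$$Q_2'=F_2^{-1}(\mathbf b\xi+BF_2N_2)=\Gamma+O(\theta\omega).$$

Using $A'=Q'N^\top+NQ'^\top$ and $r=qX-mq-\mathbf b^\top Q_2$, we find

$$m'=2q'r^\top,\qquad\tfrac14(\|B\|^2)'=\langle Q_2',BN_2\rangle,$$

$$\tfrac12(|\mathbf b|^2)'=\mathbf b^\top Q_2'r^\top+gq'^\top,\qquad\tfrac12(|r|^2)'=q'(X-m)r^\top-\mathbf b^\top Q_2'r^\top.$$

Define $\mathcal V=|\mathbf b|^2+|r|^2=|qX-mq|^2$ and $J=|r|^2-\frac\epsilon2\|B\|^2$. It follows that $|m'|=O(\epsilon^2\omega^2)$ and

$$\mathcal V'=2\epsilon\big[\langle g,m\xi+g\rangle+O(\theta\omega^2)\big],\qquad J'=-2\epsilon\big[\|\Gamma\|^2+O(\theta\omega^2)\big].$$

Let $\kappa=\mathbf b^\top B^{-1}\mathbf b$ and $u=\mathbf b^\top B^{-1}\Gamma$, so that $g=u-\kappa\xi$. We have $\kappa\ge|\mathbf b|^2$. We also have $m-\kappa\ge\lambda_n$, because $m-\kappa$ is a Schur complement of $A$. Whenever $|\mathbf b|\ge\delta/4$, therefore,

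$$\langle g,m\xi+g\rangle=-\kappa(m-\kappa)|\xi|^2+(m-2\kappa)\langle u,\xi\rangle+|u|^2\le-c_1|\xi|^2+c_2\|\Gamma\|^2$$

with $c_1,c_2>0$. Moreover $\omega^2=O(|\xi|^2+\|\Gamma\|^2)$. So for small $\theta$, the function $\mathcal E=\mathcal V+(c_2+1)J$, which is $O(1)$, satisfies $\mathcal E'\le-c_3\epsilon\omega^2$ with $c_3>0$. Hence

$$|m'|\le-c_4\,\epsilon\,\mathcal E'\qquad\text{whenever }|\mathbf b|\ge\delta/4.\tag{11}$$

*Step 3: the bound holds for all time.* Consider the maximal interval on which $|\mathbf b|\ge\delta/4$ and $|m-m_0|\le\delta/4$. Integrating (11) and using (10) gives

$$|m-m_0|\le O(\epsilon)+o(1).\tag{12}$$

On this interval $\mathcal V\ge\min_j(\lambda_j-m)^2\ge9\delta^2/16$. So if $|\mathbf b|\le\delta/2$, then $|r|^2\ge5\delta^2/16$, and for small $\theta$

$$(|\mathbf b|^2)'=2\epsilon^{-1}|r|^2\,\mathbf b^\top F_2^{-1}\mathbf b+O(1)>0.$$

By (10), $|\mathbf b|^2\ge\delta^2/4-o(1)$ throughout. Both defining inequalities thus hold with room to spare, and the interval is $[0,\infty)$.

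By (9), the correlation of the dominant unit is $m+o(1)$, so (12) gives the bound in (a). The limit of $m$ lies in $(\lambda_{i+1},\lambda_i)$ and is a convex combination of kept correlations. This proves (a).

*Step 4: identifying the limit.* We claim that the limit is unstable if three kept correlations lie below some dropped correlation $\mu$. By (8), it suffices to find an eigenvalue with negative real part of $P^\top(P-\mu)$. This matrix is similar to $F^{-1}AF(A-\mu)$.

First take $F=F_0$. Write an eigenvector with eigenvalue $z$ as $(\epsilon x_1,x)$, and its image under $A-\mu$ as $(\epsilon y_1,y)$, where $y=\epsilon x_1\mathbf b+(B-\mu)x$. The eigenvalue problem becomes the following square system in $(x_1,y_1,x)$:

$$\begin{aligned}\epsilon(m-\mu)x_1+\mathbf b^\top x&=\epsilon y_1,\\ my_1+\mathbf b^\top F_2y&=zx_1,\\ F_2^{-1}(y_1\mathbf b+BF_2y)&=zx.\end{aligned}$$

At $\epsilon=0$ and $F_2=I$, its determinant is $\pm z|\mathbf b|^2\det(\Theta-z)$, where $\Theta$ is the compression of $B(B-\mu)$ to $\mathbf b^\perp$. By interlacing, $B$ has at least two eigenvalues in $(0,\mu)$. Their eigenvectors span a plane that meets $\mathbf b^\perp$ nontrivially, so $\Theta$ has a negative eigenvalue.

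By Hurwitz's theorem, a root with negative real part persists for small $\theta$. This is uniform over the compact set of symmetric $A$ with spectrum $\Lambda_{\mathcal I}$ and $|\mathbf b|\ge\delta/4$, and over the finitely many choices of $\mathcal I$ and $\mu$. By (9) and the same compactness, it persists with $F_\infty$ in place of $F_0$ for large $\alpha_p$. This proves the claim.

By (F2), outside a null set the limit is not unstable. Then $\mathcal I$ is even by Theorem 1(b), and at most two kept indices follow the first dropped one. So $\mathcal I=\{1,\dots,k-2\}\cup\{j,j+1\}$ with $j\ge k-1$. Part (a) gives $j\ge i$, and $j=i$ when $k=2$. ∎

## D Sections 3.2 and 3.3

At a balanced point of $\mathcal M_{\mathcal I}$, define

$$\mathcal A_zY=P^\top PY+YW^\top W-zP^\top YT,$$

so that $(\mathcal K-z\mathcal N)Y=(\mathcal A_zY)\Sigma$.

**Lemma 4.** The subspace $\{KW:K\in\mathbb C^{k\times k}\}$ is invariant under $\mathcal A_z$, and $\mathcal A_z$ is invertible on it for $|z|<2$. Moreover

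$$\det\mathcal A_z=\psi(z)\prod_{i\in\mathcal I,\ j\notin\mathcal I}(\lambda_i-z\lambda_j),$$

where the polynomial $\psi$ has no zero in $|z|<2$ and is positive on $[0,1]$.

*Proof.* Let $F=WW^\top=P^\top P$. Since $WT=PW$,

$$\mathcal A_z(KW)=(FK+KF-zP^\top KP)W.$$

If this vanishes, then $K=z\int_0^\infty e^{-tF}P^\top KPe^{-tF}\,\mathrm dt$. For every vector $x$ we have $\int_0^\infty|Pe^{-tF}x|^2\,\mathrm dt=|x|^2/2$. Cauchy–Schwarz then gives $\|K\|_{\rm op}\le\frac{|z|}2\|K\|_{\rm op}$, so $K=0$ when $|z|<2$.

The vectors $Yv_j$ with $j\notin\mathcal I$ are coordinates on the quotient space, and

$$(\mathcal A_zY)v_j=P^\top(P-z\lambda_j)Yv_j.$$

This gives the factorization. Finally $\mathcal A_0$ is positive definite, so $\psi(0)>0$. ∎

**Proof of Lemma 2.** *Existence and uniqueness.* Put $M=(U_{\mathcal I}U_{\mathcal I}^\top)^{1/2}$, $D=MS^\top SM$ and $\tilde\Lambda=M^{-1}\Lambda_{\mathcal I}M$. Balance is equivalent to

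$$D=(\tilde\Lambda^\top D\tilde\Lambda)^{1/2}.$$

The positive definite cone is complete in the metric $\|\log(D_1^{-1/2}D_2D_1^{-1/2})\|_{\rm op}$ (Thompson, 1963). Congruences are isometries, and the square root is a $\frac12$-contraction because it is operator monotone. So there is exactly one solution $D$, and it depends continuously on the data. It determines $S$ up to an orthogonal factor on the left.

*Continuation.* Let $\Psi_\eta=(Y,Z,C)$ be as in (3), with $C$ ranging over symmetric matrices. Its zeros are fixed points. A direct calculation gives $\mathrm dC\circ\mathcal B_\eta(Y,Z,C)=-2\eta C$.

At a point of $\mathcal O_{\mathcal I}$, the map $\mathrm dC$ is onto because $P$ is invertible. It vanishes on the range of $\mathcal B_0$. On that range $\mathrm d(Y,Z)$ is onto, because $\mathcal L$ is invertible by Lemma 4 with $z=1$. So $\mathrm d\Psi_0$ is onto. Its kernel has dimension $k(k-1)/2$, and is therefore the tangent space of the orbit. The implicit function theorem on a transversal slice, together with $O(k)$ equivariance, gives a unique nearby orbit of zeros of $\Psi_\eta$.

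There the Jacobian is $\mathcal B_\eta\circ\mathrm d\Psi_\eta$. Its eigenvalues are $k(k-1)/2$ zeros and those of $\mathrm d\Psi_\eta\circ\mathcal B_\eta$. The latter is block triangular, with diagonal blocks $\mathcal L+O(\eta)$ and $-2\eta$. With (F1), this gives the stability claims.

*Exhaustion.* A fixed point with $\eta>0$ is balanced and satisfies $\langle PW,R\rangle=\eta\|P\|_F^2\ge0$. Hence

$$\frac{\lambda_{\min}(\Sigma)}{\sqrt k}\|W\|_F^2\le\lambda_{\min}(\Sigma)\|PW\|_F\le\|X\|_{\rm op}\|W\|_F,$$

so these fixed points are uniformly bounded. As $\eta\to0$, those with $\sigma_k(W)\ge\delta$ can accumulate only on the orbits $\mathcal O_{\mathcal I}$, where local uniqueness applies. ∎

**Proof of Theorem 4(a).** By Lemma 4, $\det\mathcal D(0)<0$ when the number of inversions is odd. Since $\det\mathcal D(s)>0$ for large real $s$, there is a positive root.

For commuting data, $S=\mathrm{diag}(\lambda_i\sqrt{h_i})_{i\in\mathcal I}$ is balanced and gives $P=\Lambda_{\mathcal I}$. Theorem 2(a) handles $\mathcal I\ne[k]$. For $\mathcal I=[k]$, the operator (4) multiplies $E_{ij}$ by

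$$s+h_j\big(\lambda_i^2+\lambda_j^2\mathbf 1_{j\le k}-\phi\lambda_i\lambda_j\big),$$

which has positive real part when $\operatorname{Re}s\ge0$. ∎

**Proof of Theorem 4(b).** We first treat SimSiam, using block diagonal data.

*Construction.* For a singleton $\pi=\{j\}$, let $\Sigma_\pi=1$ and $X_\pi=T_\pi=P_\pi=W_\pi=\lambda_j$. For a pair $\pi$ with correlations $a<b$, let $P_\pi$ be the matrix (5). With $\rho^2=b^2+\nu^2$ and $\tau=\nu(\rho^2+a^2-ab)/(ab)$, put

$$W_\pi=\frac1\rho\begin{pmatrix}ab&a\nu\\0&\rho^2\end{pmatrix},\qquad T_\pi=\begin{pmatrix}a&\tau\\0&b\end{pmatrix},\qquad v=\begin{pmatrix}\tau/(b-a)\\1\end{pmatrix},$$

$$\Sigma_\pi=e_1e_1^\top+\epsilon vv^\top,\qquad X_\pi=a\,e_1e_1^\top+\epsilon b\,vv^\top.$$

Multiplying out gives $X_\pi=T_\pi\Sigma_\pi$, $P_\pi W_\pi=W_\pi T_\pi$ and $W_\pi W_\pi^\top=P_\pi^\top P_\pi$. Also $0\prec X_\pi\preceq\Sigma_\pi$, so Gaussian data with additive Gaussian noise realize these moments. For each admissible $\mathcal I$, the kept blocks assemble into a point of $\mathcal O_{\mathcal I}$. We choose one large $\nu$ for all pairs, and then a small $\epsilon$.

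The operator $-\mathcal L$ splits over a kept row block $\hat\pi$, with predictor $\hat P$, and an arbitrary column block $\pi$. On each piece it is

$$Y\mapsto(\hat P^\top\hat PY+YD-\hat P^\top YT_\pi)\Sigma_\pi,$$

where $D=W_\pi^\top W_\pi$ if $\pi$ is kept and $D=0$ otherwise. We must show that each piece is positive stable.

*Singleton columns.* Let $L(\mu)=\hat P^\top(\hat P-\mu)$. If $\hat\pi=\{1\}$, this is the scalar $\lambda_1(\lambda_1-\mu)$. If $\hat\pi$ has correlations $\hat a<\hat b$, it has trace $\nu^2+O(1)$ and determinant $\hat a\hat b(\hat a-\mu)(\hat b-\mu)$. So for large $\nu$, $L(\lambda_j)$ is positive stable for $j\notin\hat\pi$, and has nonnegative eigenvalues for $j\in\hat\pi$. This settles the singleton column blocks.

*Pair columns.* Acting on the two columns of $Y$, the piece is $(\Sigma_\pi\otimes I)\mathsf A$ with

$$\mathsf A=\begin{pmatrix}L(a)+D_{11}&D_{12}\\D_{12}-\tau\hat P^\top&L(b)+D_{22}\end{pmatrix}.$$

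The block $\mathsf A_{11}$ is positive stable. By Lemma 3(b), it suffices that the Schur complement $\mathsf S$ is too. If $\pi$ is dropped, then $\mathsf S=L(b)$ and we are done.

If $\pi$ is kept, the corresponding piece of $\mathcal A_z$ is invertible for $z\in[0,1]$ by Lemma 4, and positive definite at $z=0$. So $\det\mathsf A>0$, and hence $\det\mathsf S>0$. This suffices when $\hat P$ is a scalar. Otherwise $\mathsf S$ is $2\times2$, and it remains to check the sign of

$$\operatorname{tr}\mathsf S=\operatorname{tr}L(b)+2D_{22}-D_{12}^2\operatorname{tr}\mathsf A_{11}^{-1}+\tau D_{12}\operatorname{tr}(\hat P^\top\mathsf A_{11}^{-1}).$$

As $\nu\to\infty$,

$$D_{11}\sim a^2b^2/\nu^2,\qquad D_{12}\sim a^2b/\nu,\qquad D_{22}\sim\nu^2,\qquad\tau D_{12}\sim a\nu^2.$$

Consequently

$$\det\mathsf A_{11}\to\kappa:=\hat a\hat b(\hat a-a)(\hat b-a)+a^2b^2\ \ge\ a^2b^2,$$

and $\operatorname{tr}\mathsf A_{11}^{-1}=O(\nu^2)$. We also have the identity

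$$\operatorname{tr}(\hat P^\top\operatorname{adj}\mathsf A_{11})=\hat a\hat b(\hat a+\hat b-2a)+D_{11}(\hat a+\hat b).$$

Therefore

$$\frac{\operatorname{tr}\mathsf S}{\nu^2}\to3+\frac{a\hat a\hat b(\hat a+\hat b-2a)}\kappa.$$

If $\hat a\ge a$, the limit is at least $3$. Otherwise $\hat a,\hat b<a$, and the limit is at least $3-2a^4/(a^2b^2)>1$. This proves the SimSiam case.

*Finite $\beta$.* Multiply $X$ and $\Sigma$ by a small $\gamma>0$. This changes neither $T$ nor the balanced points. In the variable order $(Z,Y)$,

$$-\mathcal L=\begin{pmatrix}1&0\\0&\gamma\end{pmatrix}\begin{pmatrix}\beta&-\beta\\-\mathcal N&\mathcal K\end{pmatrix}.$$

The Schur complement is $\mathcal K-\mathcal N$, which we have just shown to be positive stable. Lemma 3(b) applies.

Finally, the balanced points and their Jacobians vary continuously with the data, so stability persists under perturbation. ∎

**Proof of Theorem 5.** In the variable order $(Y,Z)$,

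$$-\mathcal L=\begin{pmatrix}1&0\\0&\beta\end{pmatrix}\begin{pmatrix}\mathcal K&-\mathcal N\\-1&1\end{pmatrix}.$$

The operator $\mathcal K$ is a product of two positive definite operators, so it is positive stable. By Lemma 3(b), stability for small $\beta$ is decided by $1-\mathcal K^{-1}\mathcal N$.

By Lemma 4, the eigenvalues of $\mathcal K^{-1}\mathcal N$ are the ratios $\lambda_j/\lambda_i$ with $i$ kept and $j$ dropped, together with numbers of modulus at most $\frac12$. For $\mathcal I=[k]$ all of them have modulus below $1$. For any other $\mathcal I$, some ratio exceeds $1$. Take the smallest threshold over the finitely many sets $\mathcal I$. ∎

## E Theorem 1(b) without commuting covariances

We show that the non-even set $\mathcal I=\{2,3,5\}$, with $n=5$, has stable SimSiam points for suitable data.

Fix $1>\lambda_2>\dots>\lambda_5>0$ and $m\in(\lambda_3,\lambda_2)$. We choose $\lambda_1$ below. Take an orthonormal basis of the two dropped coordinates in which $\bar\Lambda_{11}=m$, and let $\bar H=\mathrm{diag}(1,\epsilon)$ in this basis. Every $H\succ0$ is realized by $V=H^{1/2}$.

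By the reduction to (6) and Lemma 3(b), it suffices to make $P^\top f(P)$ positive stable for both

$$f_1(x)=x-m\qquad\text{and}\qquad f_2(x)=\frac{(x-\lambda_1)(x-\lambda_4)}{x-m}.$$

On $(\lambda_2,\lambda_3,\lambda_5)$ these functions have signs $(+,-,-)$ and $(-,+,-)$, so both determinants are positive. Take

$$P=\mathrm{diag}(\lambda_2,\lambda_3,\lambda_5)+\nu\,(w_2,w_3,0)^\top e_3^\top.$$

Write $f[\cdot,\cdot]$ for a divided difference. Up to terms independent of $\nu$, the traces of $P^\top f(P)$ and of its inverse are

$$\nu^2\sum_{i=2,3}w_i^2\,f[\lambda_i,\lambda_5]\qquad\text{and}\qquad\nu^2\sum_{i=2,3}\frac{w_i^2\,f[\lambda_i,\lambda_5]}{\lambda_i\lambda_5\,f(\lambda_i)f(\lambda_5)}.$$

For $f_1$, both sums are positive if $w_3=1$ and $w_2>0$ is small. Now let $\lambda_1\downarrow\lambda_2$, so that $f_2(\lambda_2)\uparrow0$. Both divided differences of $f_2$ become positive, and the $i=2$ term of the second sum tends to $+\infty$. Fix $\lambda_1$ so that both sums are positive for $f_2$ as well.

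For either function, the first two elementary symmetric functions of the eigenvalues then grow like positive multiples of $\nu^2$, while the third is a positive constant. The Routh–Hurwitz criterion for cubics gives positive stability for large $\nu$. ∎
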